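# DIMENSION-FREE RECOVERY OF PRINCIPAL COMPONENTS FROM COMPRESSIVE MEASUREMENTS BY RESOLVENT BACK-PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pourkamali-Anaraki and Hughes showed that the principal components (PCs) of Gaussian data in $\mathbb R^p$ can be recovered when each of $n$ samples is seen through $m$ random measurements. Existing guarantees for general PCs need $nm\gtrsim p$, even to find one eigenvalue or one coordinate of one PC. We remove this requirement. Our estimator recovers the eigenvalues at the rate $n^{-1/2}$ in every dimension. It recovers the projector onto each PC, along any $N$ test directions, at the minimax rate $\sqrt{1/n+\log N/(nm)}$. No sparsity is assumed, and $m=1$ is allowed. The rates extend to arbitrary covariance matrices with separated leading eigenvalues, up to a factor $n^{o(1)}$. At fixed accuracy, we show that the dimension-free sample complexity is $\exp(\gamma^{-1/2+o(1)})$, where $\gamma$ is the eigenvalue gap divided by the total variance.

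**Index Terms**— Random projections, Compressive sensing, Principal component analysis, Resolvent, Minimax rates

## 1. INTRODUCTION

A compressive sensor records a few random linear combinations of the entries of a signal. These may be too few to reconstruct the signal. If the combinations change from one signal to the next, however, they still carry information about the population that produced the signals.

Principal Component Analysis (PCA) is a basic example. Building on [2], Pourkamali-Anaraki and Hughes [1] proved that PCA of the back-projected measurements is consistent. Later work obtained finite-sample rates and lower bounds [3, 4, 5, 6]. For a fixed spectrum and signal-to-noise ratio, the optimal Euclidean error is of order $\sqrt{p/(nm)}$.

These results give nothing when $nm\ll p$. Yet many uses of PCA require only a limited set of numbers, such as the variance explained by each PC, its large coordinates, or its inner products with given signals. The difficulty is that each of these depends nonlinearly on the entire covariance matrix, which cannot be estimated in operator norm from so few measurements.

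In this paper, we show that these quantities can be estimated at a cost that does not depend on $p$. A back-projection with cosine weights has an expectation that is an affine function of the *resolvent* of the covariance matrix. A suitable combination of resolvents is the projector onto a single PC, and a small convex program learns this combination from the data. No $p\times p$ matrix is diagonalized. In particular, recovering the PCs in the sup norm takes order $\log p$ measurements instead of order $p$.

Section 2 gives the notation and earlier results. Section 3 presents the estimator and the main theorem. Section 4 applies it to feature extraction and sparse PCA, and Section 5 proves lower bounds.

## 2. NOTATION AND RELATION TO PRIOR WORK

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$. We observe $R_i$ and $y_i=R_i^Tx_i$, where the $R_i\in\mathbb R^{p\times m}$, $m\le p$, have i.i.d. $\mathcal N(0,1/p)$ entries independent of the data. Let $g_{il}$ be the $l$th column of $\sqrt p\,R_i$, and put $Y_{il}=\langle g_{il},x_i\rangle=\sqrt p\,(y_i)_l$. We write $\mathrm{av}[\cdot]$ for the average over all $nm$ pairs $(g_{il},Y_{il})$.

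The model of [1] is

$$\Sigma=\sum_{j=1}^d\sigma_j^2v_jv_j^T+\frac{\epsilon^2}{p}I,\qquad \sigma_1>\dots>\sigma_d>0,\quad d<p.\tag{1}$$

Its main result [1, Theorem 3] is that, for fixed $p$,

$$\frac{p^2}{m^2+m}\,\frac1n\sum_{i=1}^nR_iy_iy_i^TR_i^T\longrightarrow\Sigma+\frac{\operatorname{tr}\Sigma}{m+1}I .\tag{2}$$

Thus the eigenvectors converge to the PCs, and the eigenvalues converge up to a shift.

We allow any $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge\lambda_{p+1}=0$ and orthonormal eigenvectors $v_j$, such that

$$\operatorname{tr}\Sigma\le1,\qquad \lambda_j-\lambda_{j+1}\ge\gamma\quad(1\le j\le J).\tag{3}$$

Here $J$ is the number of PCs sought and $0<\gamma\le1/2$. The first condition is a choice of units, and $\mathrm{av}[Y^2]$ estimates $\operatorname{tr}\Sigma$ with relative standard error $O(n^{-1/2})$. After rescaling, (1) satisfies (3) with $J=d$ and with $\gamma$ independent of $p$.

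For a set $\mathcal A$ of $N$ unit vectors, chosen independently of the observations, and a confidence parameter $t\ge1$, define

$$\|M\|_{\mathcal A}=\max_{a,b\in\mathcal A}|a^TMb|,\qquad r_0=\sqrt{\frac tn},\qquad r=\sqrt{\frac tn+\frac{\log N}{nm}} .$$

For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. The letters $C,c$ denote positive absolute constants that may change from line to line.

Azizyan, Krishnamurthy and Singh [3] removed the bias from back-projection. Under (3), their operator-norm bound is of order $\sqrt{p/(nm)}$ up to logarithms. They also bound the entrywise error of the covariance estimate, but entrywise closeness of large matrices does not control their eigenvectors. Rates for the principal subspace in closely related multi-task models appear in [4, 5, 6], and these also grow with $p$. Eigenvectors of optimally reweighted matrices have been studied in related models [7, 8], where they become informative when $n$ is proportional to $p$.

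For uncompressed data, dimension-free estimation of linear functionals of PCs is treated in [9], and spectrum estimation by moments in [10]. The goal of answering $N$ queries at a cost of $\log N$ is shared with quantum classical shadows [11]. The principal-eigenstate version [12] measures several copies jointly, whereas here each sample is measured separately. To our knowledge, no dimension-free guarantee for PCs was known in the present model.

Several of our tools have precedents. Response-weighted second moments go back to [13], and Fourier reweighting is used in [14]. Nonnegative polynomial certificates and moment-matching lower bounds are familiar from mixture estimation [15]. Combining prescribed zeros with a Chebyshev polynomial is an idea from [16].

## 3. DIMENSION-FREE COMPRESSIVE PCA

We begin with the identity that replaces (2).

**Theorem 1.** *For $z\ge0$, let $\varphi(z)=\det(I+z\Sigma)^{-1/2}$ and $A(z)=z\Sigma(I+z\Sigma)^{-1}$. Each pair $(g,Y)=(g_{il},Y_{il})$ satisfies*

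$$\mathbb E\cos(\sqrt zY)=\varphi(z),\qquad \mathbb E[\cos(\sqrt zY)(I-gg^T)]=\varphi(z)A(z),$$

$$\mathbb E[\sqrt zY\sin(\sqrt zY)]=\varphi(z)\operatorname{tr}A(z).$$

*Proof.* Given $g$, we have $Y\sim\mathcal N(0,g^T\Sigma g)$, so $\mathbb E[\cos(\sqrt zY)\mid g]=e^{-zg^T\Sigma g/2}$. Multiplying the standard Gaussian density by this factor gives $\varphi(z)$ times the density of $\mathcal N(0,(I+z\Sigma)^{-1})$. This proves the first two identities. Applying $-2z\,\partial_z$ to the first gives the third. $\square$

The terms of first order in $z$ give (2) for $m=1$. The higher-order terms give access to nonlinear functions of $\Sigma$.

**Filters.** Fix an integer $K\ge3$ and $\omega\in(0,1]$. Put $z_k=\omega k/K$ and $Q(s)=\prod_{k=1}^K(1+z_ks)$, so that $1\le Q\le e^{\omega K}$ on $[0,1]$. Let $\mathcal F$ be the space of functions

$$f(s)=\sum_{k=1}^Kc_k\frac{z_ks}{1+z_ks},\qquad\text{with norm }\ \|f\|=\sum_k|c_k| .$$

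By partial fractions, $\mathcal F=\{sq(s)/Q(s):\deg q<K\}$. The coefficients of $sq/Q$ satisfy

$$|c_k|=\frac{k^{K-1}|q(-1/z_k)|}{z_k\,(k-1)!\,(K-k)!}\le\frac{(K/\omega)^K|q|_1}{k!\,(K-k)!}.$$

Summing over $k$ gives

$$\|sq/Q\|\le(2e/\omega)^K|q|_1 .\tag{4}$$

Following Theorem 1, we estimate $f(\Sigma)$ and $\operatorname{tr}f(\Sigma)$ by

$$\hat M(f)=\sum_kc_k\frac{\mathrm{av}[\cos(\sqrt{z_k}Y)(I-gg^T)]}{\mathrm{av}[\cos(\sqrt{z_k}Y)]},\qquad \hat T(f)=\sum_kc_k\frac{\mathrm{av}[\sqrt{z_k}Y\sin(\sqrt{z_k}Y)]}{\mathrm{av}[\cos(\sqrt{z_k}Y)]}.$$

A separate trace estimate is needed because the fluctuations of $\operatorname{tr}\hat M(f)$ grow with $p$.

**The estimator.** Fix a penalty $\delta>0$.

1. For each center $\ell\in(\gamma/8)\mathbb Z\cap[0,2]$, form the window $W=[\ell-\gamma/8,\ell+\gamma/8]$. Over pairs $(f,h)$ with $f,sf,h\in\mathcal F$, solve
$$\begin{aligned}\text{minimize}\quad&\hat T(h)+2\delta(\|f\|+\|sf\|+\|h\|)\\ \text{subject to}\quad&\hat T(f)=1,\quad h\ge0\text{ on }[0,1],\quad |f|\le h\text{ on }[0,1]\setminus W.\end{aligned}\tag{5}$$
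2. Accept the centers whose optimal value is below $1$. Sort them in decreasing order, and start a new group whenever two consecutive centers differ by more than $\gamma/2$.
3. In the $j$th group, take the solution $f_j$ of smallest value. Output
$$\hat P_j=\hat M(f_j),\qquad\hat\lambda_j=\hat T(sf_j).$$

If a step is undefined, output zeros. The inequalities in (5) ask that polynomials of degree below $K$ be nonnegative on intervals. Hence (5) is a semidefinite program whose size depends only on $K$. Once the scalar weights are computed, each entry of $\hat P_j$ costs $O(nm)$ operations.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. If $\sqrt K\,r\le c$, then with probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*

$$|\hat T(f)-\operatorname{tr}f(\Sigma)|\le C_0\sqrt K\,r_0\|f\|,\qquad\|\hat M(f)-f(\Sigma)\|_{\mathcal A}\le C_0\sqrt K\,r\|f\|.$$

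*Proof.* See Appendix. $\square$

**Lemma 3.** *Assume (3) and let $j\le J$. For an absolute constant $C_1$, there is a real polynomial $u$ with*

$$\deg u\le D,\qquad |u|_1\le(C_1/\gamma)^D,\qquad u(\lambda_j)=1,\qquad\max_{l\ne j}|u(\lambda_l)|\le\eta$$

*in each of the following cases:*

*(a) $D=d$ and $\eta=0$, if $\Sigma$ has at most $d+1$ distinct eigenvalues;*

*(b) $D=2k$ and $\eta=(\gamma^2k)^{-k}$, for any integer $k\ge1$;*

*(c) $D=\lceil C\gamma^{-1/2}\log(1/\eta)\rceil$, for any $0<\eta\le\gamma$.*

*Proof.* See Appendix. $\square$

**Theorem 4 (main result).** *Assume (3) and $n\ge16$. In each case below, $K,\omega,\delta$ can be chosen without reference to $p$, $\mathcal A$ or the eigenvalues so that, with probability at least $1-e^{-t}$, the conclusion holds for all $j\le J$.*

*(a) Suppose that $\Sigma$ has at most $d+1$ distinct eigenvalues, as in model (1). Put $\Gamma=(C/\gamma)^{2d+3}$. If $\Gamma r\le1$, then*

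$$|\hat\lambda_j-\lambda_j|\le\Gamma\sqrt{\frac tn},\qquad\|\hat P_j-v_jv_j^T\|_{\mathcal A}\le\Gamma\sqrt{\frac tn+\frac{\log N}{nm}} .\tag{6}$$

*(b) For arbitrary $\Sigma$, the same statement holds with $\Gamma=(C/\gamma)^{C\log n/\log\log n}$. For fixed $\gamma$, this is $n^{o(1)}$.*

*(c) For arbitrary $\Sigma$ and $0<\Delta\le1/2$, both errors in (6) are at most $\Delta$ if*

$$n\ge\Big(t+\frac{\log N}{m}\Big)\exp\Big(C\gamma^{-1/2}\log^2\frac1{\gamma\Delta}\Big).$$

*Proof.* Take $D,\eta$ from Lemma 3 and set $K=2D+3$. Work on the event of Lemma 2, assume $\delta\ge C_0\sqrt K\,r_0$, and put $\delta'=C_0\sqrt K\,r$. The parameters are specified in Step 4.

*Step 1: the value of (5) bounds the error.* A feasible pair with objective value $\beta$ satisfies

$$\operatorname{tr}h(\Sigma)+\delta(\|f\|+\|sf\|+\|h\|)\le\beta.\tag{7}$$

All terms on the left are nonnegative, so the minimum is attained whenever (5) is feasible. The constraints also give

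$$\sum_{l:\,\lambda_l\notin W}|f(\lambda_l)|\le\operatorname{tr}h(\Sigma),\qquad|\operatorname{tr}f(\Sigma)-1|\le\delta\|f\|.\tag{8}$$

If $W$ contains no eigenvalue, then (7) and (8) force $\beta\ge1$. Thus every accepted window contains an eigenvalue.

Suppose that $W$ contains $\lambda_j$ with $j\le J$. By (3), it contains no other eigenvalue. Then (7) and (8) give $|f(\lambda_j)-1|\le\beta$ and $\|f(\Sigma)-v_jv_j^T\|_{\rm op}\le\beta$. Since $\|f\|\le\beta/\delta$, Lemma 2 yields

$$\|\hat M(f)-v_jv_j^T\|_{\mathcal A}\le\beta(1+\delta'/\delta).\tag{9}$$

Similarly,

$$|\hat T(sf)-\lambda_j|\le\delta\|sf\|+\sum_{l\ne j}|f(\lambda_l)|+|f(\lambda_j)-1|\le2\beta.\tag{10}$$

*Step 2: some window around $\lambda_j$ has a small value.* Choose a center within $\gamma/16$ of $\lambda_j$. With $u$ from Lemma 3, define

$$f_0(s)=\frac{Q(\lambda_j)}{\lambda_j}\,\frac{s\,u(s)^2}{Q(s)},\qquad h_0(s)=\Big(\frac{16}\gamma\Big)^2(s-\lambda_j)^2f_0(s).$$

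The functions $f_0,sf_0,h_0$ lie in $\mathcal F$ because $2D+2<K$. They are nonnegative on $[0,1]$, and $f_0\le h_0$ on $[0,1]\setminus W$. Put

$$B=\gamma^{-3}e^{\omega K}\Big[\eta^2+\delta\,(C_1/\gamma)^{2D}(2e/\omega)^K\Big].$$

From (4) and $\lambda_j\ge\gamma$, we get $\delta\|f_0\|\le B$, $\delta\|sf_0\|\le B$ and $\delta\|h_0\|\le CB$. Since $h_0(\lambda_j)=0$ and $\sum_l\lambda_l\le1$, we also have $\operatorname{tr}h_0(\Sigma)\le CB$. Finally, $\hat T(f_0)\ge f_0(\lambda_j)-B=1-B$.

If $B\le c$, dividing $(f_0,h_0)$ by $\hat T(f_0)$ therefore gives a feasible pair of value at most $CB<1$.

*Step 3: the groups are correct.* For $j\le J$, the centers within $\gamma/8$ of $\lambda_j$ differ from one another by at most $\gamma/4$. They are at least $3\gamma/4$ from every other accepted center. By Step 2, at least one of them is accepted. Hence the $j$th group consists exactly of the accepted windows containing $\lambda_j$. Whenever $B\le c$, (9) and (10) now give

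$$|\hat\lambda_j-\lambda_j|\le CB,\qquad\|\hat P_j-v_jv_j^T\|_{\mathcal A}\le CB(1+\delta'/\delta).\tag{11}$$

*Step 4: parameters.* For (a), use Lemma 3(a) with $\omega=1$ and $\delta=C_0\sqrt K\,r_0$. Then $B\le(C/\gamma)^K\delta$. If the constant in $\Gamma$ is large enough, the condition $\Gamma r\le1$ implies both $B\le c$ and $\sqrt K\,r\le c$. So (11) gives (6).

For (b), use the same formulas for $\omega,\delta$, and apply Lemma 3(b) with the least $k$ such that $k^{2k}\ge\sqrt n$. Then $K\le C\log n/\log\log n$ and $\eta^2\le\gamma^{-4k}\delta$. Again $B\le(C/\gamma)^K\delta$, and we conclude as in (a).

For (c), use Lemma 3(c) with

$$\eta=c\gamma^2\Delta,\qquad\omega=1/K,\qquad\delta=\eta^2(C_1/\gamma)^{-2D}(2eK)^{-K}.$$

Then $B=2e\gamma^{-3}\eta^2$ is at most a small multiple of $\Delta$, and $\log(1/\delta)\le C\gamma^{-1/2}\log^2(1/(\gamma\Delta))$. The assumption on $n$ gives $\delta'\le\delta$ and $\sqrt K\,r\le c$. The claim follows from (11). $\square$

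Taking $\mathcal A$ to be a $1/4$-net of the sphere, with $\log N\le p\log9$, gives $\|\hat P_j-v_jv_j^T\|_{\rm op}=O_P(\sqrt{p/(nm)})$ in model (1). The leading eigenvector of $\hat P_j$ then converges to $v_j$. Thus Theorem 4 includes consistent recovery of the PCs, as in [1], at the optimal Euclidean rate.

Taking $\mathcal A$ to be the standard basis gives entrywise consistency as soon as $n\to\infty$ and $nm/\log p\to\infty$. The shift in (2) also disappears. In model (1),

$$\hat\sigma_j^2=\hat\lambda_j-\frac{\mathrm{av}[Y^2]-\sum_{k\le d}\hat\lambda_k}{p-d}$$

has error $O_P(n^{-1/2})$, uniformly in $p$ and $m$.

It is important that $\hat P_j$ is not itself a projector. The choice $\mathcal A=\{v_1\}$ is allowed in Theorem 4, and for a unit vector $\hat v$ we have $\|\hat v\hat v^T-v_1v_1^T\|_{\{v_1\}}=\sin^2\angle(\hat v,v_1)$. By Theorem 6 below, making this uniformly small requires $nm\gtrsim p$. No method that commits to a unit vector before seeing the queries can satisfy (6), and this includes the methods of [1, 2, 3].

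## 4. COMPRESSIVE FEATURE EXTRACTION AND SPARSE PCA

Theorem 4 yields the PCA features of any given collection of signals. It also yields Euclidean recovery of a sparse PC when all the other PCs, including the stronger ones, are dense.

**Corollary 5.** *Suppose that $\|\hat P_j-v_jv_j^T\|_{\mathcal A}\le\Delta$, with $\Delta$ known.*

*(a) Let $\mu=\max_{a\in\mathcal A}|\langle a,v_j\rangle|$. All features $\langle a,v_j\rangle$, $a\in\mathcal A$, can be computed from $\hat P_j$, up to one common sign, with error at most $C\min\{\sqrt\Delta,\Delta/\mu\}$.*

*(b) Suppose that $v_j$ has at most $k\le p/2$ nonzero entries. Let $\mathcal A$ be a union of $1/4$-nets of the unit spheres on all supports of size $2k$, with $\log N\le Ck\log(ep/k)$. Any maximizer $\hat v$ of $a^T\hat P_ja$ over $k$-sparse unit vectors satisfies $\sin\angle(\hat v,v_j)\le4\Delta$.*

*Proof.* (a) Let $a_*$ maximize $a^T\hat P_ja$ over $\mathcal A$. If the maximum is at most $2\Delta$, then $\mu^2\le3\Delta$ and we output zeros. Otherwise, call the maximum $b^2$, with $b>0$, and output $a^T\hat P_ja_*/b$. We have $b^2\ge\max\{2\Delta,2\mu^2/3\}$. Choose the sign of $v_j$ so that $\langle a_*,v_j\rangle\ge0$. Then $|\langle a_*,v_j\rangle-b|\le\Delta/b$, so the error is at most $\Delta/b+\mu\Delta/b^2\le3\Delta/b$.

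(b) Let $E=\hat P_j-v_jv_j^T$, and let $\vartheta$ be the angle. On the union of the two supports, $E$ has operator norm at most $2\Delta$. The matrix $\hat v\hat v^T-v_jv_j^T$ has nuclear norm $2\sin\vartheta$. Maximality gives $\sin^2\vartheta\le\operatorname{tr}[E(\hat v\hat v^T-v_jv_j^T)]\le4\Delta\sin\vartheta$. $\square$

In model (1), part (b) gives the Euclidean rate $\sqrt{1/n+k\log(ep/k)/(nm)}$. Unlike the rest of our method, it involves a search over supports.

## 5. LOWER BOUNDS

We first show that the dependence on $n$, $m$ and $N$ in (6) is optimal.

**Theorem 6.** *In model (1), fix $d\ge2$, the $\sigma_j$, and $\epsilon>0$. There is $c'>0$, depending only on these, with the following property. For every $4\le N\le e^{c(p-d)}$ there is a set $\mathcal A$ of $N$ unit vectors such that every estimator $\hat P$ satisfies, for some choice of the PCs,*

$$\mathbb P\Big(\|\hat P-v_1v_1^T\|_{\mathcal A}\ge c'\min\Big\{1,\sqrt{\tfrac1n+\tfrac{\log N}{nm}}\Big\}\Big)\ge c .$$

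*The same holds for the standard basis, with $N=p\ge d+2$.*

*Proof.* Choose $N-2$ unit vectors orthogonal to $e_1,\dots,e_d$ with pairwise inner products at most $1/2$. Let $\mathcal A$ consist of these and $e_1,e_2$. The reference hypothesis has $v_j=e_j$ for all $j$. For each chosen vector $a$, an alternative replaces $v_1$ by $e_1\cos\vartheta+a\sin\vartheta$. The entries $e_1^T(\cdot)a$ show that the projectors are pairwise at least $\frac12\sin\vartheta\cos\vartheta$ apart.

Write $x=\sum_j\sigma_jw_jv_j+\text{noise}$, and reveal the standard Gaussian coefficients $w_j$. Given $w$ and $R$, the Kullback–Leibler divergence of one sample from the reference is

$$\frac{p\sigma_1^2w_1^2}{2\epsilon^2}\,|\Pi_R(v_1-e_1)|^2,$$

where $\Pi_R$ projects onto the range of $R$. The total divergence is therefore at most $nm\sigma_1^2\vartheta^2/(2\epsilon^2)$. Fano's method [17, Theorem 2.5] applies with $\vartheta$ a small multiple of $\min\{1,\sqrt{\log N/(nm)}\}$. For the standard basis, use $a=e_{d+1},\dots,e_p$.

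Next, rotate $(v_1,v_2)$ by $\vartheta$ in their plane. The $(1,2)$ entry of $v_1v_1^T$ changes by $\sin\vartheta\cos\vartheta$. Even without compression, the divergence is at most $n\vartheta^2\sigma_1^2/(2\sigma_2^2)$. The two-point method gives the term $n^{-1/2}$. $\square$

The constants in Theorem 4 grow quickly with $d$ and $1/\gamma$. To show that a dimension-free bound must behave in this way, we use the following reduction.

**Lemma 7.** *Let $\xi^+,\xi^-$ be random vectors in $\mathbb R^q$, $q\ge2$. Let $U:\mathbb R^q\to\mathbb R^p$ be a uniformly random isometry with $Ue_1=e_1$. Let $\mathbb P_p^\pm$ be the law of the observations when the $x_i$ are the images under $U$ of independent copies of $\xi^\pm$. For fixed $n$ and $m$,*

$$\limsup_{p\to\infty}\mathrm{TV}(\mathbb P_p^+,\mathbb P_p^-)\le n\,\mathrm{TV}\big((|\xi^+|^2,\langle e_1,\xi^+\rangle),\ (|\xi^-|^2,\langle e_1,\xi^-\rangle)\big).$$

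*Proof.* See Appendix. $\square$

**Theorem 8.** *Fix $m$ and an integer $L\ge2$. Let $d=4L+1$ and $\gamma\le1/(100L^2)$. Suppose that $n$ samples suffice, for all large $p$, to estimate $\langle e_1,v_{2L+1}\rangle^2$ within $1/13$ with probability at least $2/3$, for every $\Sigma$ of rank $d$ that satisfies (3) with $J=d$. Then*

$$n\ge c\,(25L^2\gamma)^{-L/2}.$$

*Proof.* We construct two sets of loadings with many equal moments. For $X\sim\mathrm{Bin}(2L,\sin^2(\vartheta/2))$, let

$$H(\vartheta)=\mathbb E\Big(\frac X{2L}-\frac12\Big)_+=\sum_{|k|\le2L}\mu_ke^{\mathrm ik\vartheta}.$$

The $\mu_k$ are real. Since $H$ is divisible by $\sin^{2L}(\vartheta/2)$,

$$\sum_k\mu_kk^l=0\qquad(0\le l<2L).\tag{12}$$

Jensen's inequality gives $(-\tfrac12\cos\vartheta)_+\le H\le\frac12$, so $\frac1{2\pi}\le\mu_0\le\frac12$. Bernstein polynomials preserve Lipschitz bounds, so $|H'|\le\frac12$. Cauchy–Schwarz and Parseval then give $\sum_{k\ne0}|\mu_k|\le\pi/(2\sqrt3)<1$. Hence the positive and negative parts $\mu^\pm$ have the same mass, which lies in $[\frac1{2\pi},\frac34]$.

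Put $\kappa=100L^2\gamma\le1$ and $s_k=8L+\kappa k\in[6L,10L]$. The $d$ eigenvalues $1/s_k$ satisfy (3). Let $\xi^\pm$ be centered Gaussian vectors in $\mathbb R^{d+1}$ with these nonzero eigenvalues, such that the eigenvector for $1/s_k$ has squared first coordinate $\mu_k^\pm$. This is possible because $\sum_k\mu_k^\pm\le1$. The target corresponds to $k=0$. It is at least $1/(2\pi)>2/13$ for $\xi^+$, and it is zero for $\xi^-$.

A Gaussian integral gives the characteristic functions

$$\chi^\pm(\nu,\zeta)=\mathbb Ee^{-\mathrm i\nu|\xi^\pm|^2/2+\mathrm i\zeta\langle e_1,\xi^\pm\rangle}=e^{-\zeta^2S^\pm(\nu)/2}\prod_k(1+\mathrm i\nu/s_k)^{-1/2},$$

where $S^\pm(\nu)=\sum_k\mu_k^\pm/(s_k+\mathrm i\nu)$. Let $b=(\kappa/4)^{L/2}\le2^{-L}$. Expanding in powers of $\kappa k/(8L+\mathrm i\nu)$ and using (12), we get $|S^+-S^-|\le b^4/L$. Also $\operatorname{Re}S^\pm\ge\rho:=cL/(L^2+\nu^2)$. Since $d\ge9$,

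$$\iint|\chi^+-\chi^-|\le\frac{b^4}{L}\iint\zeta^2e^{-\rho\zeta^2/2}\Big(1+\frac{\nu^2}{100L^2}\Big)^{-9/4}d\zeta\,d\nu\le CL^{3/2}b^4 .$$

By Fourier inversion, the difference of the two laws of $(|\xi|^2,\langle e_1,\xi\rangle)$ has a density bounded by $CL^{3/2}b^4$. By Markov's inequality, each law has mass at most $b$ outside $[0,b^{-1}]\times[-b^{-1/2},b^{-1/2}]$. Their total variation distance is thus at most $CL^{3/2}b^{5/2}+b\le Cb$.

The assumed estimator forces $\mathrm{TV}(\mathbb P_p^+,\mathbb P_p^-)\ge1/3$. Lemma 7 gives $Cnb\ge1/3$, which is the claim. $\square$

When $\gamma\le(25L^2)^{-2}$, this gives $n\ge c\gamma^{-(d-1)/16}$. The exponent of $1/\gamma$ in Theorem 4(a) must therefore be linear in $d$. Taking instead $L=\lfloor1/(10\sqrt\gamma)\rfloor$ gives $n\ge c\exp(c\gamma^{-1/2})$ for small $\gamma$. This matches Theorem 4(c), in the worst case over $J$, up to the logarithms in the exponent.

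Finally, (2) uses only second moments, whereas Theorem 4 uses the Gaussian assumption of [1]. That assumption cannot simply be dropped.

**Proposition 9.** *Fix $n$ and $m$. For all large $p$, no estimator of $\langle e_1,v_1\rangle^2$ has error at most $1/7$ with probability at least $2/3$ for all symmetric distributions on the unit sphere whose nonzero covariance eigenvalues are $3/4$ and $1/4$.*

*Proof.* Take unit vectors $b_1,b_2\in\mathbb R^3$ with first coordinate $1/2$, and let $\xi$ be uniform on $\{b_1,-b_1,b_2,-b_2\}$. If $\langle b_1,b_2\rangle=1/2$, then $v_1=(b_1+b_2)/\sqrt3$ and the target is $1/3$. If $\langle b_1,b_2\rangle=-1/2$, then $v_1=(b_1-b_2)/\sqrt3$ and the target is $0$. Both cases have the stated eigenvalues and the same law of $(|\xi|^2,\langle e_1,\xi\rangle)$. Apply Lemma 7. $\square$

## 6. CONCLUSIONS

For Gaussian data, the cost of compressive PCA is governed by the number of directions queried, and it need not grow with the ambient dimension. In the model of [1], our estimator has the optimal dependence on $n$, $m$ and $N$. For general covariance matrices, we determined the dependence on the gap up to logarithms in the exponent.

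We do not know whether the factor $n^{o(1)}$ in Theorem 4(b) is necessary. When $nm\gg p$, earlier methods have a better dependence on $d$ and $\gamma$ than our bounds. The results here are theoretical, and we have not run numerical experiments.

## APPENDIX

**Proof of Lemma 2.** Fix $z=z_k\le1$. Each of the two scalar averages in $\hat T$ is a mean of $n$ independent variables, one per sample. For the cosine, these variables are bounded by $1$. For the sine, they have sub-exponential norm at most $C$, since $|\sqrt zY\sin(\sqrt zY)|\le|Y|$ and

$$\mathbb Ee^{\theta Y}=\prod_l(1-\theta^2\lambda_l)^{-1/2}\le(1-\theta^2)^{-1/2}\qquad(|\theta|<1).$$

Put $t'=t+\log(CK)\le CKt$. By Bernstein's inequality [18, Theorem 2.8.1], both averages are within $C\sqrt{t'/n}$ of their means, except with probability $Ce^{-t'}$.

For the matrix average, first condition on $x_1,\dots,x_n$. For unit vectors $a,b$, the $nm$ variables $\cos(\sqrt zY_{il})\,a^T(I-g_{il}g_{il}^T)b$ are then independent, with sub-exponential norm at most $C$. Bernstein's inequality and a union bound over $\mathcal A^2$ bound the deviation from the conditional mean by $C\sqrt{(t'+\log N)/(nm)}$, except with probability $Ce^{-t'}$. The assumption $\sqrt K\,r\le c$ keeps both uses of Bernstein's inequality in the sub-Gaussian range.

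Differentiating $\mathbb E_g\cos(\sqrt z\langle g,x\rangle)=e^{-z|x|^2/2}$ twice in $x$ shows that the conditional mean is

$$\frac1n\sum_iz\,x_ix_i^Te^{-z|x_i|^2/2}.$$

Each summand has Frobenius norm at most $1$. The Frobenius distance of this average from its expectation therefore has mean at most $n^{-1/2}$. By the bounded differences inequality, it is at most $C\sqrt{t'/n}$, except with probability $e^{-t'}$.

Take a union bound over $k$. We have $\varphi(z_k)\ge e^{-1/2}$ and $\|A(z_k)\|_{\rm op}\le\operatorname{tr}A(z_k)\le1$. By Theorem 1, the ratios in $\hat T$ and $\hat M$ are thus within $C\sqrt K\,r_0$ of $\operatorname{tr}A(z_k)$ and within $C\sqrt K\,r$ of $A(z_k)$, respectively. Summing with weights $|c_k|$ finishes the proof. $\square$

**Proof of Lemma 3.** The norm $|\cdot|_1$ is submultiplicative. For $l\ne j$, the factor $(s-\lambda_l)/(\lambda_j-\lambda_l)$ has norm at most $2/\gamma$, and its absolute value on $[0,1]$ is at most $1/\gamma$.

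(a) Multiply these factors over the distinct eigenvalues other than $\lambda_j$.

(b) At most $1/\theta$ eigenvalues exceed $\theta>0$. Hence

$$u(s)=\Big(\frac s{\lambda_j}\Big)^k\prod_{l\ne j,\ \lambda_l>\theta}\frac{s-\lambda_l}{\lambda_j-\lambda_l}\tag{13}$$

has degree at most $k+1/\theta$ and satisfies $|u|_1\le(2/\gamma)^{k+1/\theta}$. Moreover, $|u(\lambda_l)|\le(\theta/\lambda_j)^k\gamma^{-1/\theta}$ for $l\ne j$. Take $\theta=1/k$ and use $\lambda_j\ge\gamma$.

(c) Let $\theta=\sqrt\gamma$. If $\lambda_j\ge2\theta$, use (13) with $k=\lceil\log_2(\gamma^{-1/\theta}/\eta)\rceil$.

Otherwise, let $k=\lceil\log_2(1/\theta)\rceil$ and define

$$u_0(s)=\prod_{\lambda_l>4\theta}\big(1-(s/\lambda_l)^k\big),\qquad u_1(s)=\mathrm{Ch}_b\Big(1+\frac{\gamma^2-(s-\lambda_j)^2}{16\gamma}\Big),$$

where $\mathrm{Ch}_b$ is the Chebyshev polynomial of degree $b$. The polynomial $u_0$ has degree at most $k/(4\theta)$ and vanishes at all eigenvalues above $4\theta$. It takes values in $[0,1]$ on $[0,4\theta]$, and $u_0(\lambda_j)\ge1-2^{-k}/(4\theta)\ge3/4$.

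At each remaining eigenvalue $\lambda_l$ with $l\ne j$, the argument of $\mathrm{Ch}_b$ lies in $[0,1]$, so $|u_1(\lambda_l)|\le1$. On the other hand,

$$u_1(\lambda_j)=\mathrm{Ch}_b(1+\gamma/16)\ge\tfrac12\big(1+\sqrt{\gamma/8}\big)^b.$$

Take $b=\lceil C\gamma^{-1/2}\log(1/\eta)\rceil$, and let $u$ be $u_0u_1$ divided by its value at $\lambda_j$. The coefficient bound follows from $|u_0|_1\le(2/\gamma)^{\deg u_0}$ and $|u_1|_1\le(C/\gamma)^b$, where the latter uses $|\mathrm{Ch}_b|_1\le3^b$. $\square$

**Proof of Lemma 7.** Let $G\in\mathbb R^{(p-1)\times nm}$ hold the last $p-1$ coordinates of all the $g_{il}$. Let $U'\in\mathbb R^{(p-1)\times(q-1)}$ be the nontrivial block of $U$. Given $G$, the matrix $G^TU'$ has the law of

$$\big(G^TG/(p-1)\big)^{1/2}\sqrt{p-1}\,U_0,$$

where $U_0$ is an $nm\times(q-1)$ corner of a Haar orthogonal matrix of order $p-1$. The first factor tends to $I$ in probability. A corner of fixed size, scaled by $\sqrt{p-1}$, converges in total variation to a standard Gaussian matrix [19].

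At a total variation cost of $o(1)$, we may therefore replace $G^TU'$ by a standard Gaussian matrix independent of everything else. Writing $\xi_i$ for the $i$th copy of $\xi^\pm$, we can then generate the observations as

$$Y_{il}=\langle e_1,\xi_i\rangle\langle e_1,g_{il}\rangle+\sqrt{|\xi_i|^2-\langle e_1,\xi_i\rangle^2}\;Z_{il},$$

with independent standard Gaussian $Z_{il}$. This is the same randomized function of the $n$ pairs $(|\xi_i|^2,\langle e_1,\xi_i\rangle)$ under both hypotheses. Data processing and subadditivity of total variation complete the proof. $\square$
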